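# A Short Convergence Proof for the Larson–Billups Trust Region Method with Estimates Accurate in Mean

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short convergence proof for the stochastic derivative-free trust region method of Larson and Billups. We assume that the objective is bounded below and has a Lipschitz gradient, and we keep their probability threshold, their requirement on the models, and their first condition on the function estimates. We replace their second condition, a tail bound, with a bound on the mean error. Their regression estimates satisfy these hypotheses when the noise is independent with mean zero and finite variance. Summing two one-step inequalities then shows that the squared gradient norms are almost surely summable, which strengthens their conclusion of convergence in probability. Some change of hypothesis is unavoidable: two examples show that their two original conditions on the estimates do not by themselves imply convergence.

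## 1 Introduction

We consider the minimization of a smooth function $f:\mathbb R^n\to\mathbb R$ that can be observed only through the values

$$\bar f(x)=f(x)+\epsilon, \tag{1}$$

where the noise is independent across evaluations and has mean zero and finite variance. Larson and Billups [6] proposed a trust region method for this problem, based on random models and on regression estimates of $f$. Their main result [6, Theorem 1] states that $\nabla f(x^k)\to0$ in probability. It assumes that $f$ has bounded level sets and a Lipschitz gradient, and that the models and estimates are accurate with a probability $\alpha$ above an explicit threshold.

Their proof combines a Cauchy decrease lemma, a supermartingale argument for the trust region radii $\Delta_k$, and a bound on the mean of $\psi_k=\|\nabla f(x^k)\|/\Delta_k$. Almost sure convergence is known for related methods, usually in two stages. A comparison with a random walk first gives $\liminf\|\nabla f(x^k)\|=0$, and a second argument excludes repeated excursions of the gradient norm. This route was introduced by Bandeira et al. [1] and is followed by Chen et al. [2] and Dzahini et al. [5]. Shashaani et al. [9] instead reduce to the deterministic theory, which requires summable failure probabilities.

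Our proof rests on the quantity

$$V_k=\frac{\min\{\|\nabla f(x^k)\|^2,\ \|\nabla f(x^k)\|^3\}}{\Delta_k}.$$

When the gradient is large relative to the radius, the radius tends to grow and $V_k$ contracts in mean. Otherwise $V_{k+1}$ is at most a constant times $\min\{\Delta_k,\Delta_k^2\}$, whose expectations are summable. Hence $\sum_k V_k$ has finite mean, and almost sure convergence follows at once. The proof needs no martingale convergence theorem, random walk, or excursion argument. It also needs no Cauchy decrease lemma, since it never refers to the gradient of a model.

The scope of the result needs care, because [6, Theorem 1] can be read in two ways. Read as a statement about the method with the regression estimates constructed in [6], it is proved here in full, for every admissible choice of models and parameters and with a stronger conclusion (Corollary 1). Read as a statement about *arbitrary* estimates satisfying Conditions 1 and 2 of [6], it is false (Section 5). For general estimates we therefore prove a corrected statement, in which a bound on the mean error replaces Condition 2 (Theorem 1).

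Several ingredients come from earlier work. Potentials that combine $f$ with the squared radius appear in [2, 6]. Our Lemma 1, including its choice of weight, adapts an argument of Rinaldi et al. [8, Theorem 3.1]. The contraction of $\psi_k$ is an idea of [6], and $V_k$ is a weighted version of $\psi_k$. Paquette and Scheinberg [7] use moment conditions on the estimates and a potential containing the gradient norm. The closest conclusion we know is that of De Santis et al. [4], who bound mean squared gradients by mean squared step sizes for a line search method with extrapolation. We have not found the weighting in $V_k$, or the examples of Section 5, in the literature.

Section 2 collects definitions, and Section 3 states the algorithm and the accuracy conditions. Section 4 contains the convergence proof and Section 5 the counterexamples. After a brief conclusion, an appendix verifies our conditions for regression. No result of [6] is used in the proofs.

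We write $\|\cdot\|$ for the Euclidean norm, $B(x;\Delta)$ for the closed ball of radius $\Delta$ about $x$, and $t^+=\max\{t,0\}$. The increasing function $h(t)=\min\{t,t^2\}$ on $[0,\infty)$ satisfies

$$h(ct)\le c\,h(t)\quad(0\le c\le1),\qquad h(ct)\le c^2h(t)\quad(c\ge1). \tag{2}$$

## 2 Background

### 2.1 Regression Lagrange polynomials

Let $Y=\{y^1,\dots,y^N\}\subset\mathbb R^n$ lie in no hyperplane. The least-squares affine fit to data $b_1,\dots,b_N$ on $Y$ is unique and depends linearly on the data. It can therefore be written as $\sum_i b_i\ell_i$, where the affine functions $\ell_i$ depend only on $Y$. These are the *regression Lagrange polynomials* [3]. The fit reproduces affine functions exactly.

**Definition 1.** *The set $Y$ is* strongly $\Lambda$-poised *on a ball if $\ell=(\ell_1,\dots,\ell_N)$ satisfies $\|\ell(y)\|\le (n+1)\Lambda/\sqrt N$ for every $y$ in that ball.*

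### 2.2 Random models

Let $\mathcal F_{k-1}$ be the $\sigma$-algebra generated by the iterations before the $k$th. It determines the iterate $x^k$ and the radius $\Delta_k$.

**Definition 2** ([1, 3, 6]). *Let $\kappa=(\kappa_{\rm ef},\kappa_{\rm eg},\nu^{\rm m})$. A model $m$ is* $\kappa$-fully linear *on $B(x;\Delta)$ if $\nabla m$ is $\nu^{\rm m}$-Lipschitz and, throughout the ball,*

$$|m-f|\le\kappa_{\rm ef}\Delta^2,\qquad \|\nabla m-\nabla f\|\le\kappa_{\rm eg}\Delta .$$

*A random model $m_k$ is* $\alpha$-probabilistically $\kappa$-fully linear *if this holds on $B(x^k;\Delta_k)$ with probability at least $\alpha$ given $\mathcal F_{k-1}$.*

## 3 Algorithm

The method has parameters $0<\gamma_{\rm dec}<1<\gamma_{\rm inc}$ and $\alpha,\beta,\eta\in(0,1)$. With $u=1-1/\gamma_{\rm inc}$ and $v=1/\gamma_{\rm dec}-1$, the threshold [6, (4)] reads

$$\alpha\ge\max\left\{\frac12,\ 1-\frac{u}{2u+4v},\ 1-\frac{1-\gamma_{\rm dec}}{2(\gamma_{\rm inc}^2-\gamma_{\rm dec})}\right\}. \tag{3}$$

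We abbreviate $w_k=h(\Delta_k)$ and $g_k=\|\nabla f(x^k)\|$.

> **Algorithm 1** (Larson and Billups). Fix $x^0\in\mathbb R^n$ and $\Delta_0>0$. For $k=0,1,2,\dots$:
>
> 1. Build a model $m_k$, and let $s^k$ minimize $m_k(x^k+s)$ over $\|s\|\le\Delta_k$. Put $d_k=m_k(x^k)-m_k(x^k+s^k)$.
> 2. Obtain estimates $F_k^0$ of $f(x^k)$ and $F_k^s$ of $f(x^k+s^k)$.
> 3. If $d_k\ge\beta w_k$ and $F_k^0-F_k^s\ge\eta d_k$, the iteration is *successful*: set $x^{k+1}=x^k+s^k$ and $\Delta_{k+1}=\gamma_{\rm inc}\Delta_k$.
> 4. Otherwise set $x^{k+1}=x^k$ and $\Delta_{k+1}=\gamma_{\rm dec}\Delta_k$.

Define the error $e_k$ in the estimated decrease by

$$F_k^0-F_k^s=f(x^k)-f(x^k+s^k)+e_k. \tag{4}$$

Each condition below is required only for $k\ge k_0$, where $k_0$ is a fixed index. In [6] the models are $\alpha$-probabilistically $\kappa$-fully linear. We use only the following part of that requirement.

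**Condition 0:** $\ \mathbb P\left[\,|m_k-f|\le\kappa_{\rm ef}\Delta_k^2\text{ on }B(x^k;\Delta_k)\mid\mathcal F_{k-1}\right]\ge\alpha$.

The two conditions that [6] places on the estimates are these.

**Condition 1:** $\ \mathbb P\left[\,|e_k|>\beta\eta w_k\mid\mathcal F_{k-1}\right]\le1-\alpha$.

**Condition 2:** For some constant $\theta>0$ and all $\xi>0$, $\ \mathbb P\left[e_k>(\beta\eta+\xi)w_k\mid\mathcal F_{k-1}\right]\le\theta/\xi$.

We keep Condition 1 and replace Condition 2 with

**Condition 2′:** $\ \mathbb E[e_k^+]\le(1-\alpha)\beta\eta\,\mathbb E[w_k]$.

By Markov's inequality, Conditions 1, 2, and 2′ all follow from the single bound

$$\mathbb E\left[\,|e_k|\mid\mathcal F_{k-1}\right]\le(1-\alpha)\beta\eta\,w_k. \tag{5}$$

The *regression estimates* are built as follows. Fix $\Lambda>0$ and positive sequences $c_k\to\infty$ and $a_k\to0$, and put $\delta_k=\min\{1,\Delta_k\}$. For each $z\in\{x^k,x^k+s^k\}$, choose a strongly $\Lambda$-poised set in $B(z;a_k\delta_k)$, with at least $c_k/\delta_k^4$ points when $k$ is large. Evaluate $\bar f$ afresh on this set, and take the value at $z$ of the least-squares affine fit. The sample sizes $c_k/(a_k^5\delta_k^4)$ and $c_k/(a_k\delta_k)^4$ prescribed in [6, Section 3 and Proposition 2] both meet this requirement. Proposition 3 in the appendix shows that these estimates satisfy (5) for all large $k$.

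## 4 Convergence Analysis

We use two assumptions. The first is needed only to analyze regression.

**Assumption 1.** *The noise in each evaluation (1) is independent of everything that precedes it, and has mean zero and variance $\sigma^2<\infty$.*

**Assumption 2.** *The function $f$ is bounded below, and $\nabla f$ is $L$-Lipschitz.*

A continuous function with bounded level sets is bounded below, so Assumption 2 is weaker than its counterpart in [6]. For each fixed $k$, the variables $x^k$, $\Delta_k$, and $1/\Delta_k$ are bounded. Every continuous function of the iterate and the radius is therefore integrable.

The argument has three steps.

- Lemma 1 shows that $\sum_k\mathbb E[w_k]$ is finite.
- Lemma 2 shows that an accurate iteration succeeds when $g_k/\Delta_k$ is large.
- Theorem 1 uses $V_k$ to pass summability from the radii to the gradients.

**Lemma 1.** *If Assumption 2, (3), and Condition 2′ hold, then $\sum_k\mathbb E[w_k]<\infty$.*

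*Proof.* Put $\nu=\beta\eta/(\gamma_{\rm inc}^2-\gamma_{\rm dec})$, $\mu=\nu(1-\gamma_{\rm dec})$, and $\Phi_k=f(x^k)+\nu w_k$. On an unsuccessful iteration, (2) gives $\Phi_{k+1}-\Phi_k\le-\mu w_k$. On a successful iteration $F_k^0-F_k^s\ge\beta\eta w_k$, so (2) and (4) give

$$\Phi_{k+1}-\Phi_k\le e_k-\beta\eta w_k+\nu(\gamma_{\rm inc}^2-1)w_k=e_k-\mu w_k .$$

In both cases $\Phi_{k+1}-\Phi_k\le e_k^+-\mu w_k$. The last term of (3) says that $(1-\alpha)\beta\eta\le\mu/2$. Condition 2′ therefore yields

$$\tfrac{\mu}{2}\,\mathbb E[w_k]\le\mathbb E[\Phi_k]-\mathbb E[\Phi_{k+1}]\qquad(k\ge k_0).$$

The right-hand side telescopes, and $\Phi_k\ge\inf f$. □

**Lemma 2.** *Let Assumption 2 hold, and put $C_0=L/2+2\kappa_{\rm ef}+(2\kappa_{\rm ef}+1)/(1-\eta)$. Suppose that $g_k\ge C_0\Delta_k$, that $|m_k-f|\le\kappa_{\rm ef}\Delta_k^2$ on $B(x^k;\Delta_k)$, and that $|e_k|\le\beta\eta w_k$. Then iteration $k$ is successful.*

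*Proof.* The point $y=x^k-\Delta_k\nabla f(x^k)/g_k$ lies in the trust region, and $f(x^k)-f(y)\ge g_k\Delta_k-L\Delta_k^2/2$. Since $s^k$ minimizes the model,

$$d_k\ge m_k(x^k)-m_k(y)\ge g_k\Delta_k-\left(\tfrac L2+2\kappa_{\rm ef}\right)\Delta_k^2\ge\frac{2\kappa_{\rm ef}+1}{1-\eta}\,\Delta_k^2 .$$

In particular $d_k\ge\beta w_k$. Since $|e_k|\le\Delta_k^2$, (4) also gives $F_k^0-F_k^s\ge d_k-(2\kappa_{\rm ef}+1)\Delta_k^2\ge\eta d_k$. □

**Theorem 1.** *If Assumption 2, (3), and Conditions 0, 1, and 2′ hold, then*

$$\sum_{k=0}^\infty\mathbb E\left[\min\{\|\nabla f(x^k)\|,\|\nabla f(x^k)\|^2\}\right]<\infty. \tag{6}$$

*In particular, $\sum_k\|\nabla f(x^k)\|^2<\infty$ almost surely, and $\nabla f(x^k)\to0$ almost surely and in probability.*

*Proof.* Write $V_k=g_kh(g_k)/\Delta_k$. The middle term of (3) gives $2(1-\alpha)<u/(u+v)$, and hence

$$\tau=1-u+2(1-\alpha)(u+v)<1 .$$

Choose $C\ge C_0$ so large that $\lambda=(1+L/C)^3\tau<1$, and put $K=(C+L)^3/\gamma_{\rm dec}$. We claim that

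$$\mathbb E[V_{k+1}\mid\mathcal F_{k-1}]\le\lambda V_k+Kw_k\qquad(k\ge k_0). \tag{7}$$

We always have $g_{k+1}\le g_k+L\Delta_k$. By (2), multiplying $t$ by $c\ge1$ multiplies $t\,h(t)$ by at most $c^3$. There are two cases, and $\mathcal F_{k-1}$ determines which one occurs.

If $g_k<C\Delta_k$, then $g_{k+1}\le(C+L)\Delta_k$ and $\Delta_{k+1}\ge\gamma_{\rm dec}\Delta_k$. Thus $V_{k+1}\le Kw_k$.

If $g_k\ge C\Delta_k$, then $g_{k+1}\le(1+L/C)g_k$. Thus

$$V_{k+1}\le(1+L/C)^3\,V_k\,\frac{\Delta_k}{\Delta_{k+1}} .$$

The last factor is $1-u$ after a success and $1+v$ after a failure. By Lemma 2 and Conditions 0 and 1, a failure has conditional probability at most $2(1-\alpha)$. The conditional mean of the last factor is therefore at most $\tau$, which proves (7).

Take expectations in (7) and sum over $k_0\le k\le J$. Rearranging and letting $J\to\infty$, we obtain from Lemma 1

$$(1-\lambda)\sum_{k\ge k_0}\mathbb E[V_k]\le\mathbb E[V_{k_0}]+K\sum_{k\ge k_0}\mathbb E[w_k]<\infty .$$

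Now $h(g_k)\le V_k$ if $g_k\ge\Delta_k$, and $h(g_k)\le w_k$ otherwise. This proves (6). It follows that $\sum_kh(g_k)<\infty$ almost surely, and then $h(g_k)=g_k^2$ for all large $k$. □

Combining Theorem 1 with Proposition 3(a) gives the theorem of Larson and Billups for their estimates.

**Corollary 1.** *Let Assumptions 1–2 and (3) hold. Suppose that Algorithm 1 uses the regression estimates, together with any models that are $\alpha$-probabilistically $\kappa$-fully linear for all large $k$. Then all the conclusions of Theorem 1 hold.*

The proof of (7) uses neither Condition 2 nor Condition 2′, so it also shows what remains true under the original conditions. Suppose that Assumption 2, (3), and Conditions 0 and 1 hold. For $R>0$, the events $A_k=\{\sum_{j=k_0}^k w_j\le R\}$ decrease and belong to $\mathcal F_{k-1}$. Hence (7) holds with $V_k\mathbf 1_{A_k}$ and $w_k\mathbf 1_{A_k}$ in place of $V_k$ and $w_k$. Since $\sum_{k\ge k_0} w_k\mathbf 1_{A_k}\le R$ and $R$ is arbitrary, the same summation gives $\sum_kg_k^2<\infty$ almost surely on the event $\{\sum_k\Delta_k^2<\infty\}$.

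## 5 Counterexamples

Lemma 4 of [6] asserts that Conditions 1 and 2 force $\sum_k\Delta_k^2<\infty$. Its proof derives a bound on the probability of success for trial steps that increase $f$, and then applies that bound to the other steps as well. The following examples show that both the lemma and the theorem fail if nothing more is known about the estimates. In each, $n=1$, the noise is zero, and $f$ has bounded level sets and a $1$-Lipschitz derivative.

**Proposition 1.** *For every $\alpha\in(0,1)$, there is a run of Algorithm 1 with exact linear Taylor models in which Conditions 1 and 2 hold and $g_k=1/2$ for all $k$.*

*Proof.* Take $f(x)=x^2/2$, $\gamma_{\rm inc}=2$, $\gamma_{\rm dec}=\beta=\eta=1/2$, and $(x^0,\Delta_0)=(1/2,1)$. The Taylor models are fully linear. Let $F_k^0=f(x^k)+w_k/4$ and $F_k^s=f(x^k+s^k)$. Then $e_k=\beta\eta w_k$, so the events in Conditions 1 and 2 are empty.

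At $(x^k,\Delta_k)=(\pm1/2,1)$ we have $s^k=\mp1$, $d_k=1/2$, and $F_k^0-F_k^s=1/4$. The iteration succeeds and leads to $(\mp1/2,2)$. At $(\pm1/2,2)$ we have $s^k=\mp2$ and $F_k^0-F_k^s=-1/2$. The iteration fails and leads to $(\pm1/2,1)$. □

This example uses equality in Condition 1 and in the acceptance tests. The next one does not, and it shows that tightening the tolerance in Condition 1 would not help.

**Proposition 2.** *There is an instance of Algorithm 1 satisfying (3) and Conditions 1 and 2 in which every model is $\kappa$-fully linear for one fixed $\kappa$, the estimates are exact with probability $\alpha$ at each iteration, and $g_k\to1$ almost surely.*

*Proof.* Take $f(x)=\sqrt{1+x^2}$, $x^0=\Delta_0=1$, and

$$\gamma_{\rm inc}=2,\quad\gamma_{\rm dec}=0.49,\quad\beta=0.5,\quad\eta=0.01,\quad\alpha=0.95 .$$

The right-hand side of (3) is less than $0.93$. Let the variables $b_k$ be independent, equal to $1$ with probability $0.05$ and to $0$ otherwise. Put $F_k^0=f(x^k)+2b_kw_k$ and $F_k^s=f(x^k+s^k)$. Then $e_k=2b_kw_k$, so Conditions 1 and 2 hold with $\theta=0.1$.

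We will see that $x^k>0$ and that every iteration has one of two types. In type I, $\Delta_k=x^k$ and we set $z_k=2x^k$. In type II, $\Delta_k=0.49x^k$ and we set $z_k=0.98x^k$. In both, $\Delta_k/25\le|z_k-x^k|\le\Delta_k$. Use the model

$$m_k(y)=f(x^k)-w_k+w_k\frac{(y-z_k)^2}{(x^k-z_k)^2}.$$

It satisfies $m_k(x^k)=f(x^k)$ and $0<m_k''\le1250$. On the trust region, $|m_k'(y)|\le2500\Delta_k$ and $|f'(y)|\le|y|\le4\Delta_k$. Hence $m_k$ is $(2504,2504,1250)$-fully linear. Its minimizer is $z_k$, and $d_k=w_k$. The iteration therefore succeeds exactly when $F_k^0-F_k^s\ge0.01w_k$.

Write $x=x^k$, and note that $\max\{1,t\}\le f(t)\le\sqrt2\max\{1,t\}$ for $t\ge0$. In type I,

$$0<f(2x)-f(x)=\frac{3x^2}{f(2x)+f(x)}\le1.5\,h(x)=1.5\,w_k .$$

If $b_k=1$, the iteration succeeds and leads to the type I state $(2x,2x)$. If $b_k=0$, it fails and leads to the type II state $(x,0.49x)$. In type II,

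$$f(x)-f(0.98x)=\frac{0.0396\,x^2}{f(x)+f(0.98x)}\ge\frac{0.0396}{2\sqrt2}\,h(x)>0.01\,w_k .$$

The iteration always succeeds and leads to the type I state $(0.98x,0.98x)$.

Between consecutive type I iterations, the iterate is thus multiplied by independent factors, equal to $2$ with probability $0.05$ and to $0.98$ otherwise. Since $0.05\log2+0.95\log0.98>0.015$, the strong law of large numbers gives $x^k\to\infty$ almost surely. Hence $f'(x^k)\to1$. □

## 6 Conclusion

For an objective that is bounded below and has a Lipschitz gradient, convergence of the Larson–Billups method under (3) and Conditions 0, 1, and 2′ reduces to two one-step inequalities. One, for $\Phi_k$, controls the radii. The other, for $V_k$, transfers that control to the gradients. The result covers the regression estimates of [6] and improves convergence in probability to almost sure square summability.

Condition 2 cannot take the place of Condition 2′, because it allows occasional errors to undo the decrease made by accurate iterations. We do not claim that Condition 2′ is the weakest possible repair.

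## Appendix

One bound on the regression error handles both the estimates and the models. It splits the error into bias and noise as in [6, Proposition 1], but it needs no bound on the derivatives of the Lagrange polynomials.

**Lemma 3.** *Let Assumptions 1–2 hold. Let $Y\subset B(z;r)$ be a fixed set of $N$ points that is strongly $\Lambda$-poised on $B(z;r)$, and let $m$ be the least-squares affine fit to fresh values of $\bar f$ on $Y$. Then*

$$\mathbb E\Big[\max_{B(z;r)}|m-f|\Big]\le M\big(r^2+N^{-1/2}\big),$$

*where $M>0$ depends only on $n$, $\Lambda$, $L$, and $\sigma$.*

*Proof.* Let $T$ be the first-order Taylor polynomial of $f$ at $z$, so that $|f-T|\le Lr^2/2$ on the ball. Regression reproduces $T$, and hence

$$\varphi:=m-T=\sum_{i=1}^N\big(f(y^i)-T(y^i)+\epsilon_i\big)\ell_i .$$

Fix $y$ in the ball. The sum $\sum_i\epsilon_i\ell_i(y)$ has second moment $\sigma^2\|\ell(y)\|^2$. The Cauchy–Schwarz inequality and Definition 1 then give

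$$\mathbb E|\varphi(y)|\le\|\ell(y)\|\left(\sqrt N\,\frac{Lr^2}{2}+\sigma\right)\le(n+1)\Lambda\left(\frac{Lr^2}{2}+\frac{\sigma}{\sqrt N}\right). \tag{8}$$

Let $\omega_1,\dots,\omega_n$ be an orthonormal basis. Since $\varphi$ is affine,

$$\max_{B(z;r)}|\varphi|\le|\varphi(z)|+\sum_{j=1}^n|\varphi(z+r\omega_j)-\varphi(z)| .$$

The mean of this maximum is therefore at most $2n+1$ times the right-hand side of (8). Adding $Lr^2/2$ completes the proof. □

**Proposition 3.** *Let Assumptions 1–2 hold, and let $\alpha\in(0,1)$.*

*(a) However the models are built, the regression estimates satisfy (5) for all large $k$.*

*(b) Let $m_k$ be the least-squares affine fit to fresh values of $\bar f$ on a strongly $\Lambda$-poised set of at least $c_k/\Delta_k^4$ points in $B(x^k;\Delta_k)$, where $c_k\to\infty$. Then Condition 0 holds for all large $k$, with $\kappa_{\rm ef}=2M/(1-\alpha)$.*

*Proof.* Apply Lemma 3 conditionally on the history up to the choice of each sample set, and then condition on $\mathcal F_{k-1}$. For (a), the two estimates together give, for large $k$,

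$$\mathbb E\left[\,|e_k|\mid\mathcal F_{k-1}\right]\le2M\big(a_k^2+c_k^{-1/2}\big)\delta_k^2 .$$

Here $\delta_k^2\le w_k$, and the deterministic factor $a_k^2+c_k^{-1/2}$ tends to zero. This proves (5).

For (b), once $c_k\ge1$ the conditional mean of $\max_{B(x^k;\Delta_k)}|m_k-f|$ is at most $2M\Delta_k^2$. Markov's inequality gives Condition 0. □
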